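# Peano Curves through Sets of Bounded Vapnik–Chervonenkis Dimension

Claude

*Autonomous unpublished manuscript*

Suppose that $V\subseteq\{0,1\}^n$ has Vapnik–Chervonenkis dimension at most $d$, and let $\rho$ be the normalized Hamming distance. We construct a map $\varphi:V\to[0,1]$ with $\rho(v,w)^d\le C_d|\varphi(v)-\varphi(w)|$, where $C_d$ depends only on $d$. Thus $V$, like the cube $[0,1]^d$, lies on a Hölder curve of exponent exactly $1/d$. Haussler's packing theorem gives this only with an extra factor $\log n$, and we show that packing numbers alone cannot remove that factor.

## 1. STATEMENT OF RESULTS

Let $\mu$ be the uniform probability measure on $[n]=\{1,\dots,n\}$. For $v,w\in\{0,1\}^n$, write $v\triangle w$ for the set of indices at which they differ, and put $\rho(v,w)=\mu(v\triangle w)$. For $V\subseteq\{0,1\}^n$ and $I\subseteq[n]$, let $V_{|I}$ be the set of restrictions to $I$ of the members of $V$. The *Vapnik–Chervonenkis (VC) dimension* of $V$ is the largest $|I|$ with $V_{|I}=\{0,1\}^I$. The *packing number* $\mathcal M(\varepsilon,V)$ is the largest number of members of $V$ at mutual distance at least $\varepsilon$. The basic result on these quantities is the following.

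**LEMMA 1** (Haussler [Hau95]). *If $V$ has VC dimension at most $d$ and $0<\varepsilon\le1$, then $\mathcal M(\varepsilon,V)\le e(d+1)(2e/\varepsilon)^d$.*

Haussler remarked that these packing numbers resemble those of a bounded region of $\mathbb R^d$. Such a region has a much stronger property, which involves all scales at once: it lies on a Peano curve of Hölder exponent $1/d$. We ask whether the resemblance extends this far, and show that it does.

**THEOREM 1.** *For every $d\ge1$ there is a constant $C_d\ge 1$ such that every $V\subseteq\{0,1\}^n$ of VC dimension at most $d$ admits a map $\varphi:V\to[0,1]$ with*
$$\rho(v,w)^d\le C_d\,|\varphi(v)-\varphi(w)|\qquad\text{for all }v,w\in V.$$

This contains the bound $\mathcal M(\varepsilon,V)\le1+C_d\varepsilon^{-d}$, so the exponent is optimal by [Hau95, Theorem 2]. It also has the following consequences.

**COROLLARY 1.** *Let $V$ be as in Theorem 1, with $|V|\ge2$.*

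(a) *$V$ has a linear order in which every increasing sequence $v_1,v_2,\dots$ satisfies $\sum_i\rho(v_i,v_{i+1})^d\le C_d$.*

(b) *If $\varepsilon_v$ is the distance from $v$ to the rest of $V$, then $\sum_{v\in V}\varepsilon_v^d\le2C_d$.*

(c) *There is a probability measure $Q$ on $V$ with $Q\{w:\rho(v,w)\le\varepsilon\}\ge\varepsilon^d/(2C_d)$ for all $v\in V$ and $0<\varepsilon\le1$.*

Part (a) is an analogue of the Bollobás–Meir bound for tours in $[0,1]^d$ [BM92]. Part (b) is a sphere packing bound for spheres of unequal radii. Part (c) provides a substitute for Lebesgue measure.

To our knowledge, the best previous result for $d\ge2$ is obtained by combining Lemma 1 with a general parametrization theorem for metric spaces, such as that of Balka and Keleti [BK24, Theorems 3.3 and 3.4] (see also [BNV19]). This gives Theorem 1 with any exponent greater than $d$, or with exponent $d$ and a constant of order $\log n$. The case $d=1$ follows from the tree structure of sets of dimension one (see, e.g., [BD15]).

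The logarithm cannot be removed using bounds on packing numbers, or even on the sizes of all projections.

**THEOREM 2.** *For $d,k\ge1$ and $n=d2^k$ there is $V\subseteq\{0,1\}^n$ such that $|V_{|I}|\le(2|I|+1)^d$ for all $I$ and $\mathcal M(\varepsilon,V)=O_d(\varepsilon^{-d})$ for $0<\varepsilon\le1$, but*
$$\sum_{v\in V}\varepsilon_v^d\ge k/(2d)^d.$$

Our constant $C_d$ is very large, so Theorem 1 does not improve the constant in Lemma 1. We do not know whether one can take $C_d=C^d$ with $C$ absolute. The remarks at the end extend Theorem 1 to infinite classes and to real-valued functions.

## 2. PROOFS OF THE RESULTS

Fix $V$ of VC dimension at most $d$, with $|V|\ge2$. A *scale* is a number $\varepsilon\in\{1,\frac12,\frac14,\dots\}$. Constants may depend on $d$ and on the parameters of the lemma at hand, but never on $n$, $V$, a vector or a scale.

The proof rests on a counting argument, Lemma 3, which shows that certain defects of random projections of $V$ have bounded total weight over all scales. Lemmas 4–11 use this to enlarge $V$ to a graph with short edges, in which every vertex is connected to enough nearby mass. Lemmas 12 and 13, which are purely metric, turn such a graph into a curve.

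We need the following known facts.

**LEMMA 2** [Sau72, HLW94, Hau95]. *Let $W\subseteq\{0,1\}^m$ have VC dimension at most $k$. Then $|W|\le\sum_{i\le k}\binom mi$. The subgraph of the cube induced by $W$ has at most $k|W|$ edges, and it can be oriented with all outdegrees at most $k$.*

A *sample* is a finite multiset of indices, whose members we call *points*. A *labeling* gives each point a bit. Write $x^b$ for the index $x$ with the bit $b$. A *system* is a family $\mathcal U$ of sets of such pairs, closed under taking subsets, no member of which contains both $x^0$ and $x^1$. Let $\mathcal U_{|S}\subseteq\{0,1\}^S$ consist of the labelings of the sample $S$ whose set of pairs belongs to $\mathcal U$. The *dimension* of $\mathcal U$ is the largest size of an index set all of whose labelings belong to $\mathcal U$. The restrictions of the members of $V$ form a system $\mathcal W$ of dimension at most $d$.

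Define subsystems of $\mathcal U$ by
$$\mathcal U/A=\{B:A\cup B\in\mathcal U\},\qquad \mathcal U_x=(\mathcal U/x^0)\cap(\mathcal U/x^1).$$
These operations commute. If $\mathcal U_x$ is nonempty, its dimension is smaller than that of $\mathcal U$. For a tuple $T$ of indices, $\mathcal U_T$ is defined by iteration.

An index $x$ *splits* $\mathcal U$ if $\mathcal U_x\neq\emptyset$. It is *fatal* for $\mathcal U$ if $\mathcal U\ne\emptyset$ but $\mathcal U/x^0=\mathcal U/x^1=\emptyset$. Let $q(\mathcal U)$ and $b(\mathcal U)$ be the measures of the splitting and the fatal indices, respectively.

Let $S_t$ be a sample of *rate* $t$, that is, a Poisson process with intensity $t\mu$. We shall use Mecke's formula [LP17]: for $g\ge0$,
$$\mathbf E\sum_{F\subseteq S_t,\ |F|=f}g(F,S_t\setminus F)=\frac{t^f}{f!}\int\mathbf E\,g(\{x_1,\dots,x_f\},S_t)\,d\mu^f.\tag{1}$$

The defects that we count are isolated vertices and fatal indices. Let $I(\mathcal U,t)$ be the expected number of isolated vertices in the subgraph of the cube induced by $\mathcal U_{|S_t}$, and put
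$$D(\mathcal U,t)=\mathbf E\sum_{A\in\mathcal U_{|S_t}}b(\mathcal U/A),\qquad \Delta(\mathcal U,s)=\sum_{j\ge0}s^j\int\!\!\int_0^sD(\mathcal U_T,t)\,dt\,d\mu^j(T).$$
Then $\Delta$ is nondecreasing in $s$, and
$$s\int\Delta(\mathcal U_x,s)\,d\mu(x)\le\Delta(\mathcal U,s).\tag{2}$$

**LEMMA 3.** *Let $\mathcal U$ have dimension at most $k$, where $0\le k\le d$. Then*
$$\int_1^\infty\big(kI(\mathcal U,t)+tD(\mathcal U,t)\big)\,t^{-k-1}\,dt\le e.\tag{3}$$
*Moreover, for $K,L\ge1$, summing over all scales gives*
$$\sum_\varepsilon\varepsilon^k\,\mathbf E\sum_{A\in\mathcal U_{|S_{L/\varepsilon}}}\Delta(\mathcal U/A,KL/\varepsilon)\le C.\tag{4}$$

*Proof.* Let $g(t)=\mathbf E|\mathcal U_{|S_t}|$. A labeling $A$ has two extensions to a new point that splits $\mathcal U/A$, none to a fatal point, and one to any other point. Hence
$$g'(t)=\mathbf E\sum_Aq(\mathcal U/A)-D(\mathcal U,t).$$
By (1), $t$ times the first term is the expected number of edges induced by $\mathcal U_{|S_t}$. Lemma 2, applied to the nonisolated vertices, bounds this number by $k(g-I)$. Thus $-(t^{-k}g)'\ge(kI+tD)t^{-k-1}$. Since $g(1)\le\mathbf E\,2^{|S_1|}=e$, we obtain (3).

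With $s=L/\varepsilon$, the expectation in (4) equals
$$\sum_{j\le k}(Ks)^j\int\!\!\int_s^{(K+1)s}D(\mathcal U_T,t)\,dt\,d\mu^j(T).$$
On the range of integration we have $\varepsilon^ks^j\le Ct^{j-k}$. These ranges have bounded overlap as $\varepsilon$ varies. Now apply (3) to $\mathcal U_T$, with $k-j$ in place of $k$. ∎

We shall need vectors outside $V$ that look like members of $V$ on small samples. For $z\in\{0,1\}^n$ put
$$a_z(\mathcal U,t)=\mathbf P(z_{|S_t}\in\mathcal U),\qquad\theta_z(\mathcal U)=\sup\{t:a_z(\mathcal U,t)\ge\tfrac12\},$$
with $\theta_z(\emptyset)=0$. The function $a_z$ is continuous, nonincreasing and submultiplicative in $t$. So for $r>0$ and integers $m\ge1$,
$$\theta_z(\mathcal U)\le r\ \Rightarrow\ a_z(\mathcal U,mr)\le2^{-m},\qquad\theta_z(\mathcal U)\ge mr\ \Rightarrow\ a_z(\mathcal U,r)\ge1-\tfrac1m.\tag{5}$$
Since $S_t$ misses a set $Y$ with probability $e^{-t\mu(Y)}$, we also have
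$$\mu\{x:\{x^{z_x}\}\notin\mathcal U\}\le1/\theta_z(\mathcal U).\tag{6}$$
Let $Z(s)=\{z:\theta_z(\mathcal W)\ge s\}$. These sets decrease with $s$, and they equal $V$ for large $s$.

We next recall the one-inclusion predictor of [HLW94]. Orient every projection of $V$ as in Lemma 2. For $A\in\mathcal W$, define $h_A\in\{0,1\}^n$ as follows. If $A$ has only one extension to the index $x$, use its label at $x$. If it has two, use the label at the head of the edge joining them. The outdegree bound gives the *leave-one-out property*: for any labeling $A\in\mathcal W$ of a sample, at most $d$ points are mislabeled by the predictor built from the remaining points.

Say that $S$ *locates* $z$ at scale $\varepsilon$ if $A=z_{|S}$ belongs to $\mathcal W$ and $\rho(h_A,z)<\varepsilon/2$. Two vectors at distance at least $\varepsilon$ that are both located by $S$ must label $S$ differently.

**LEMMA 4.** *If $s\ge50d/\varepsilon$ and $z\in Z(1000s)$, then $S_s$ locates $z$ at scale $\varepsilon$ with probability at least $0.9$.*

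*Proof.* Let $A=z_{|S_s}$. Consider the indices $x$ for which $A\cup\{x^{z_x}\}\in\mathcal W$ but $h_A(x)\ne z_x$. By (1) and the leave-one-out property, their expected measure is at most $d/s$. Their measure therefore exceeds $19d/s$ with probability at most $1/19$.

If $A\notin\mathcal W$, or if the indices with $A\cup\{x^{z_x}\}\notin\mathcal W$ have measure above $1/s$, then $z_{|S_{2s}}\notin\mathcal W$ with conditional probability at least $1-1/e$. By (5), this case has probability below $0.004$. Outside these two events, $\rho(h_A,z)\le20d/s<\varepsilon/2$. ∎

**LEMMA 5.** *Let $\mu(Y)\le L/t$. Suppose that for each $t'\in[t/2,t]$, with probability at least $1/2$, the set $\mathcal U_{|S_{t'}}$ contains both the labeling by $z$ and another labeling that agrees with $z$ off $Y$. Then*
$$t\int_Ya_z(\mathcal U_y,t/2)\,d\mu(y)\ge\tfrac12-2e^L\Delta(\mathcal U,t).$$

*Proof.* We may take $z=0$. On the stated event, choose a minimal nonempty set $F$ of points of $S=S_{t'}$ in $Y$ whose indicator belongs to $\mathcal U_{|S}$. Let $A$ be the zero labeling of $S\setminus F$.

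If $F=\{y\}$, then $A\in\mathcal U_y$. By (1), this case has probability at most $t\int_Ya_z(\mathcal U_y,t/2)\,d\mu$.

Otherwise take two points $x,y$ of $F$. The labeling $A$ extends by $x^0y^0$ and by $x^1y^1$. If it extends by neither mixed pair, then $y$ is fatal for $\mathcal U_x/A$. If it extends by a mixed pair, continue extending it to the other points of $F$, one at a time. By minimality we cannot finish. So some point of $F$ is fatal for $\mathcal U/A'$, where $A'$ labels all of $S$ except some points in $Y$.

By (1), summed over the number of omitted points, these two cases together have probability at most
$$e^L\Big(t'D(\mathcal U,t')+t'^2\int D(\mathcal U_x,t')\,d\mu(x)\Big).$$
The average of this expression over $t'\in[t/2,t]$ is at most $2e^L\Delta(\mathcal U,t)$. ∎

A vector $z$ can look like a member of $V$ because each sample is matched by a different, distant member. The next lemma deals with this difficulty. It is essential that $\lambda$ does not depend on $K$.

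**LEMMA 6.** *There are constants $\gamma\in(0,1]$ and $\eta,\lambda>0$, and constants $\eta(K)>0$ for $K\ge1$, such that the following hold for every system $\mathcal U$ of dimension at most $d$, every $z$ and every $s>0$.*

(a) *If $\theta_z(\mathcal U)\ge10s$, $\Delta(\mathcal U,s)\le\eta$ and $q(\mathcal U)>1/(100s)$, then*
$$\mu\{x:\theta_z(\mathcal U_x)\ge\gamma s\}\ge1/(200s).$$

(b) *If $\theta_z(\mathcal U)\ge s$ and $\Delta(\mathcal U,Ks)\le\eta(K)$, then there is a set $Y$ with $\mu(Y)\le\lambda/s$ such that, with probability at least $0.9$, some member of $\mathcal U_{|S_{Ks}}$ agrees with $z$ off $Y$.*

*Proof.* We use induction on the bound for the dimension. In dimension $0$ we have $q(\mathcal U)=0$, so (a) is vacuous and only the first case in the proof of (b) occurs. In higher dimension, let $\lambda'$ and $\eta'(\cdot)$ be the constants of (b) one dimension lower.

(a) Choose an even integer $K\ge8$ with $2^{-K/2}\lambda'\le1/(8K)$, and put $\gamma=1/K$. Choose $\eta$ with $200\eta\le\eta'(K)$ and $2e^{K\lambda'}\eta\le1/4$.

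Call a splitting index $x$ *sound* if $\Delta(\mathcal U_x,s)\le200\eta$. By (2), the unsound splitting indices have measure at most $1/(200s)$. So we are done if every sound $x$ has $\theta_z(\mathcal U_x)\ge\gamma s$. Otherwise choose a sound $x$ for which $r=\theta_z(\mathcal U_x)$ is as large as possible subject to $r<\gamma s$. Note that $0<Kr<s$.

Apply (b) to $\mathcal U_x$ at rate $r$, obtaining $Y$ with $\mu(Y)\le\lambda'/r$. Let $t'\in[Kr/2,Kr]$. With probability at least $0.9$, some labeling of $S_{t'}$ in $\mathcal U_x$ agrees with $z$ off $Y$. By (5), the labeling by $z$ itself lies in $\mathcal U_x$ with probability at most $1/16$, and in $\mathcal U$ with probability at least $0.9$. Lemma 5 therefore applies with $t=Kr$ and gives
$$\int_Ya_z(\mathcal U_y,Kr/2)\,d\mu(y)\ge\frac1{4Kr}.$$
The indices with $\theta_z(\mathcal U_y)\le r$ contribute at most $2^{-K/2}\lambda'/r\le1/(8Kr)$. Hence those with $\theta_z(\mathcal U_y)>r$ have measure at least $1/(8s)$, and the sound ones among them have measure at least $1/(200s)$. By the choice of $x$, all of these satisfy $\theta_z(\mathcal U_y)\ge\gamma s$.

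(b) Suppose first that $q(\mathcal U)\le1/(10s)$. Let $Y=\{y:\{y^{1-z_y}\}\in\mathcal U\}$. By (6), $\mu(Y)\le2/s$, and every member of $\mathcal U$ agrees with $z$ off $Y$. As $t$ grows, $\mathcal U_{|S_t}$ can become empty only when a fatal point arrives. It is thus empty at time $Ks$ with probability at most $\int_0^{Ks}D(\mathcal U,t)\,dt\le\eta(K)$. We take $\eta(K)\le\min(0.1,\eta)$.

If $q(\mathcal U)>1/(10s)$, apply (a) at rate $s/10$. The indices with $\theta_z(\mathcal U_x)\ge\gamma s/10$ have measure at least $1/(20s)$. By (2), one of them has $\Delta(\mathcal U_x,Ks)\le20\eta(K)$. We require $20\eta(K)\le\eta'(10K/\gamma)$ and apply (b) to $\mathcal U_x\subseteq\mathcal U$ at rate $\gamma s/10$. So $\lambda=\max(2,10\lambda'/\gamma)$ works. ∎

We can now bound packings by spheres of unequal radii. We use the fact that a shattered $d$-tuple determines the labels of the other indices, an idea found in [FW95, Han12].

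**LEMMA 7.** *There is a constant $K_0$ with the following property. If $\varepsilon_i$ are scales, $z_i\in Z(K_0/\varepsilon_i)$, and $\rho(z_i,z_{i'})\ge\max(\varepsilon_i,\varepsilon_{i'})$ for $i\ne i'$, then $\sum_i\varepsilon_i^d\le C$.*

*Proof.* Fix one pair $(z,\varepsilon)=(z_i,\varepsilon_i)$. For $0\le j\le d$ put
$$s_j=(1100/\gamma)^{d-j}\,50d/\varepsilon,\qquad M_j=\{T\in[n]^j:\theta_z(\mathcal W_T)\ge1100s_j\}.$$
Choose $K_0$ so that $K_0/\varepsilon\ge1100s_0$. Then $M_0$ contains the empty tuple.

Let $j<d$, $T\in M_j$, $s=s_j$ and $\mathcal V=\mathcal W_T/z_{|S_s}$. We have $\mathbf E\,a_z(\mathcal V,10s)=a_z(\mathcal W_T,11s)\ge0.99$. Together with Lemma 4, this shows that with probability at least $0.88$ the sample $S_s$ locates $z$ and $\theta_z(\mathcal V)\ge10s$.

If Lemma 6(a) applies to $\mathcal V$ for even one such outcome, then the indices $x$ with $(T,x)\in M_{j+1}$ have measure at least $1/(200s)$. In that case call $T$ *branching*. Otherwise $T$ is of one of two types:

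1. With probability at least $1/3$, $S_s$ locates $z$ and $\Delta(\mathcal V,s)>\eta$.
2. With probability at least $1/2$, $S_s$ locates $z$ and $q(\mathcal V)\le1/(100s)$.

If at least half of $M_j$ is branching for every $j<d$, then $\mu^d(M_d)\ge c\varepsilon^d$. Otherwise, at the first $j$ where this fails, the tuples of one of the two types have measure at least $c\varepsilon^j$. We bound $\sum\varepsilon_i^d$ separately for each of these finitely many alternatives.

*The first alternative.* If $T\in[n]^d$, no index splits $\mathcal W_T$. If $T$ belonged to $M_d$ for both $i$ and $i'$, then (6) would give $\rho(z_i,z_{i'})<\max(\varepsilon_i,\varepsilon_{i'})$. So the sets $M_d$ are disjoint, and this alternative contributes at most $1/c$.

*Type 1.* Located vectors $z_i$ of the same scale label $S_s$ differently. For given $T$ and $\varepsilon$, the number of $i$ for which $T$ has type 1 is therefore at most
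$$(3/\eta)\,\mathbf E\sum_{A\in(\mathcal W_T)_{|S_s}}\Delta(\mathcal W_T/A,s).$$
Multiply by $\varepsilon^{d-j}$, integrate over $T$, and sum over scales using (4).

*Type 2.* Let $t\in[2s,3s]$. Divide $S_t$ into independent samples $S'$ and $S''$ of rate $s$ and a remainder. With probability at least $1/4$, both $S'$ and $S''$ satisfy the event defining type 2. The probability that $S'$ does so and that some point outside $S'$ splits the corresponding $\mathcal V$ is at most $0.02$. The same holds for $S''$. Also $a_z(\mathcal W_T,t)\ge0.99$.

Every point lies outside $S'$ or outside $S''$. Hence, with probability at least $1/5$, the labeling by $z$ is an isolated vertex of $(\mathcal W_T)_{|S_t}$ and $S'$ locates $z$. For given $T$ and $\varepsilon$, the number of $i$ for which $T$ has type 2 is thus at most $5I(\mathcal W_T,t)$. Average over $t$, multiply by $\varepsilon^{d-j}$, integrate over $T$, and sum over scales using (3) with $k=d-j\ge1$. ∎

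The next lemma converts random labelings into fixed vectors. Write $f(A)$ for the number of points at which the labeling $A$ differs from $z$.

**LEMMA 8.** *Given $K,R\ge1$ and $\delta>0$, there is $L$ such that the following holds with probability at least $0.99$ whenever $\mu(Y)\le R\varepsilon$ and $t\ge L/\varepsilon$. For every $A\in\mathcal W_{|S_t}$ that agrees with $z$ off $Y$, there is $z^*\in Z(K/\varepsilon)$ that agrees with $z$ off $Y$ and satisfies $|\rho(z,z^*)-f(A)/t|\le\delta\varepsilon$.*

*Proof.* Suppose that with probability above $0.01$ some $A$ has no such $z^*$, and choose $A$ as a function of $S_t$. Put each point into $S''$ independently with probability $p=1/(1000d)$, and into $S'$ otherwise. Let $z^*$ equal $z$ off $Y$, and equal the predictor built from $A_{|S'}$ on $Y$.

By the leave-one-out property, the expected number of points of $S''$ at which $z^*$ and $A$ differ is at most $dp/(1-p)<0.002$. By Chebyshev's inequality, for large $L$,
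$$|f(A_{|S''})-pf(A)|\le\delta pt\varepsilon/2$$
except with probability $0.002$. So with probability at least $0.005$, one of the following occurs:

- $z^*\notin Z(K/\varepsilon)$, but $z^*_{|S''}\in\mathcal W$;
- the number of points of $S''$ in $z\triangle z^*$ differs from $pt\rho(z,z^*)$ by more than $\delta pt\varepsilon/2$.

For a fixed vector $z^*$ that agrees with $z$ off $Y$, these events have total probability at most $Ce^{-ct\varepsilon}$, by (5) and the Chernoff bound. The samples $S'$ and $S''$ are independent. Given $S'$, there are at most $|\mathcal W_{|S'\cap Y}|$ possibilities for $z^*$, and by Lemma 2 this number has expectation at most $(1+Rt\varepsilon)^d$. Thus
$$0.005\le C(1+Rt\varepsilon)^de^{-ct\varepsilon},$$
which is false for large $L$. ∎

Call a family of sets $B_\varepsilon\subseteq\{0,1\}^n$, indexed by scales, *sparse* if $\sum_\varepsilon\varepsilon^d\mathcal M(\varepsilon,B_\varepsilon)\le C$. From now on, assume also that $K_0\ge1100\max(50d,\lambda)$.

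**LEMMA 9.** *For $K\ge1$, let $B_\varepsilon$ consist of the $z\in Z(K_0/\varepsilon)$ at distance more than $\varepsilon$ from $Z(K/\varepsilon)$. This family is sparse.*

*Proof.* Put $s=\max(50d,\lambda)/\varepsilon$, and take $L\ge1$ from Lemma 8 with $R=\delta=1$. Let $z\in B_\varepsilon$ and $\mathcal V=\mathcal W/z_{|S_s}$. As before, with probability at least $0.88$, the sample locates $z$ and $\theta_z(\mathcal V)\ge s$.

Every such outcome has $\Delta(\mathcal V,Ls)>\eta(L)$. Otherwise Lemma 6(b) would give a set $Y$ with $\mu(Y)\le\varepsilon$, and Lemma 8 with $t=Ls$ would give a member of $Z(K/\varepsilon)$ that agrees with $z$ off $Y$. Summing over an $\varepsilon$-separated subset of $B_\varepsilon$, we get
$$0.88\,\eta(L)\,\mathcal M(\varepsilon,B_\varepsilon)\le\mathbf E\sum_{A\in\mathcal W_{|S_s}}\Delta(\mathcal W/A,Ls).$$
Now apply (4). ∎

Say that $z^*$ lies *between* $z$ and $z'$ if $z\triangle z^*\subseteq z\triangle z'$. From now on let $\delta=10^{-4}/d$.

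**LEMMA 10.** *For every $K\ge1$ there is $K'\ge K$ with the following property. Call a pair $z,z'\in Z(K'/\varepsilon)$ a* gap *if $\varepsilon\le\rho(z,z')\le20\varepsilon$ and no member of $Z(K/\varepsilon)$ between them is at distance at least $\delta\varepsilon$ from both. Then the sets $B_\varepsilon$ of endpoints of gaps form a sparse family.*

*Proof.* Take $L\ge400d$ from Lemma 8 with $R=20$, and let $K'=\max(K,2000L)$. Choose $t$ uniformly from $[L/\varepsilon,2L/\varepsilon]$. Let $S'$ be the subsample of $S_t$ of rate $50d/\varepsilon$ obtained by independent thinning.

Fix a gap $z,z'$ and put $Y=z\triangle z'$. Call $A\in\mathcal W_{|S_t}$ *admissible* if it agrees with $z$ off $Y$. By (5), Chebyshev's inequality and Lemma 8, the following all hold with probability at least $0.97$:

- the labelings by $z$ and $z'$ are admissible;
- at least $t\varepsilon/2$ points lie in $Y$;
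- no admissible $A$ has $2\delta\varepsilon\le f(A)/t\le\mu(Y)-2\delta\varepsilon$.

Order the admissible labelings by inclusion of the sets on which they differ from $z$, and take a maximal chain. It has consecutive members $A,A'$ with $f(A)<2\delta\varepsilon t$ that differ on a set $F$ of at least two points.

Let $A_0$ be their common restriction to $S_t\setminus F$. By maximality, every member of $V$ that extends $A_0$ extends $A$ or $A'$. So all points of $F$ divide the extensions of $A_0$ in $V$ into the same two nonempty parts. Let $\Gamma$ be the set of all indices that divide them into these two parts.

We show that $\Gamma$ is usually small. For $y\in\Gamma\setminus Y$, one of $A,A'$ cannot be extended by $y^{z_y}$. Hence $\mu(\Gamma)\le\mu(Y)+H$, where
$$H=\sum_{B\text{ admissible}}\mu\{y\notin Y:B\cup\{y^{z_y}\}\notin\mathcal W\}.$$
The expected number $g(t)$ of admissible labelings satisfies $g(t)\le e^{t\mu(Y)}$ and $g'\le\mu(Y)g-\mathbf EH$. Therefore $\int_0^{2L/\varepsilon}\mathbf EH\,dt\le e^{40L}$. By Markov's inequality, except with probability $0.01$,
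$$t\mu(\Gamma)\le L':=40L+200e^{40L}.$$

Call a labeling in $\mathcal W_{|S_t}$ *exposed* if deleting some set $F$ of at least two points leaves a labeling $A_0$ with the following property: $F$ lies in a class $\Gamma$ of indices that divide the extensions of $A_0$ into the same two nonempty parts, and $t\mu(\Gamma)\le L'$.

The labeling $A$ differs from $z$ on $S'$ with probability at most $100d\delta=0.01$. Using Lemma 4, we conclude that with probability at least $1/2$, $S'$ locates $z$ and some exposed labeling agrees with $z$ on $S'$. So $\mathcal M(\varepsilon,B_\varepsilon)$ is at most twice the expected number of exposed labelings.

If $x,y\in\Gamma$, then $y$ is fatal for $\mathcal W_x/A_0$. For fixed $t$, formula (1) therefore bounds the expected number of exposed labelings by
$$\mathbf E\sum_{A_0\in\mathcal W_{|S_t}}\ \sum_{\Gamma:\,t\mu(\Gamma)\le L'}2\sum_{j\ge2}\frac{(t\mu(\Gamma))^j}{j!}\ \le\ 2e^{L'}t^2\int D(\mathcal W_x,t)\,d\mu(x).$$
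It follows that
$$\varepsilon^d\mathcal M(\varepsilon,B_\varepsilon)\le C\int\!\!\int_{L/\varepsilon}^{2L/\varepsilon}t^{1-d}D(\mathcal W_x,t)\,dt\,d\mu(x).$$
Sum over scales using (3) with $k=d-1$. ∎

Consider a graph on a finite metric space, with nonnegative masses on its vertices. Call it *thick* if, for every $r\in(0,1]$, every vertex lies in a connected set of diameter at most $r$ and mass at least $r^d$. Diameters always refer to the metric, not to distances in the graph.

**LEMMA 11.** *There is a connected thick graph $G$ of total mass at most $C$ on a set $X$ with $V\subseteq X\subseteq\{0,1\}^n$, such that the edges $vw$ of any forest in $G$ satisfy $\sum\rho(v,w)^d\le C$.*

*Proof.* Let $m=\lceil20/\delta\rceil$ and $K^{(0)}=2K_0$. Obtain $K^{(i+1)}$ from $K^{(i)}$ by Lemma 10, and put $K^*=K^{(m)}$. Call a vector *marked* at scale $\varepsilon$ if it belongs to the set of Lemma 9 for $K^*$, or to the set of Lemma 10 for some $K^{(i)}$ with $i<m$. The marked vectors lie in $Z(K_0/\varepsilon)$ and form a sparse family.

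Any two members of $Z(K^*/\varepsilon)$ at distance at most $20\varepsilon$ are joined by a *chain* in $Z(2K_0/\varepsilon)$, lying between them, in which each step either is shorter than $\varepsilon$ or has both ends marked. To construct it, use $K^{(m-1)},\dots,K^{(0)}$ in turn. In each round, subdivide every step of length at least $\varepsilon$ that has not been found to be a gap. Each subdivision shortens a step by at least $\delta\varepsilon$, so $m$ rounds suffice.

*The vertices.* Fix a scale $\varepsilon_0<1/(20n)$ with $Z(K_0/\varepsilon_0)=V$. Nothing is marked at scales $\varepsilon\le\varepsilon_0$. Let $N_\varepsilon$ be a maximal $\varepsilon$-separated set of vectors marked at scale $\varepsilon$, and put
$$X_\varepsilon=V\cup\bigcup_{\varepsilon'\le\varepsilon}N_{\varepsilon'}\subseteq Z(K_0/\varepsilon),\qquad X=X_1.$$
Every member of $Z(K_0/\varepsilon)$ is within $\varepsilon$ of either $N_\varepsilon$ or $Z(2K_0/\varepsilon)$. Induction upward from $\varepsilon_0$ shows that
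$$\text{every member of }Z(K_0/\varepsilon)\text{ is within }2\varepsilon\text{ of }X_\varepsilon.\tag{7}$$

*The edges.* For $y\in N_\varepsilon$, let $y^+$ be a nearest member of $X_{\varepsilon/2}$. Let $y^-$ be a nearest member of $X_\varepsilon$ that is unmarked at scale $\varepsilon$, if there is one. Among these at most $3|N_\varepsilon|$ vectors $y,y^+,y^-$, join all pairs at distance at most $26\varepsilon$. A forest uses at most $3|N_\varepsilon|$ of these edges, so sparsity gives the bound on forests.

*Connectivity.* We claim that any $v,w\in X_\varepsilon$ with $\rho(v,w)\le8\varepsilon$ are joined by a path staying within $80\varepsilon$ of $v$. This is trivial at $\varepsilon_0$. For the inductive step, we may join any two members of $X_{\varepsilon/2}$ at distance at most $4\varepsilon$. We make two observations.

First, a marked $v\in X_\varepsilon$ is joined to some $y\in N_\varepsilon$ within $\varepsilon$ of it. Indeed, either $v\in N_\varepsilon$ or $v\in X_{\varepsilon/2}$. In the latter case $\rho(v,y^+)\le2\varepsilon$, and $y^+$ is equal or adjacent to $y$.

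Second, unmarked $v,w\in X_\varepsilon$ at distance at most $18\varepsilon$ are joined. Both lie in $X_{\varepsilon/2}$. Move each by at most $\varepsilon$ into $Z(K^*/\varepsilon)$, and take a chain between the resulting vectors. By (7), each vector of the chain has a representative in $X_{\varepsilon/2}$ within $\varepsilon$. By induction, $v$ and $w$ are joined to the first and last representatives, and the representatives of the ends of a short step are joined to each other. For a step with marked ends, choose $y_1,y_2\in N_\varepsilon$ within $\varepsilon$ of the ends. The two representatives are within $4\varepsilon$ of $y_1^+$ and $y_2^+$, respectively, and $\rho(y_1^+,y_2^+)\le26\varepsilon$. So these representatives are joined as well.

Now let $\rho(v,w)\le8\varepsilon$. If neither vector is marked, use the second observation. If both are, use the first observation and one edge within $N_\varepsilon$. If only one is marked, say $w$, join it to $y\in N_\varepsilon$. Then $\rho(y,y^-)\le9\varepsilon$ and $\rho(y^-,v)\le18\varepsilon$, so one edge and the second observation finish the path.

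Every vector named in this construction is within $40\varepsilon$ of both $v$ and $w$. Each path supplied by induction stays within $40\varepsilon$ of its start. This proves the claim. Taking $\varepsilon=1$ shows that $G$ is connected.

*The masses.* Run through the scales from $\varepsilon_0$ up to $1$. As long as there is $z\in X_\varepsilon$ such that the weights already placed at distance less than $\varepsilon$ from $z$ total less than $\varepsilon^d$, place a weight $2\varepsilon^d$ at $z$. Say that the new weight *covers* those earlier weights.

The covered weights account for at most half of the total. The uncovered weights satisfy the hypothesis of Lemma 7. So the total weight is at most $C$. Add a further weight $\varepsilon^d$ at each member of $N_\varepsilon$, for every scale. By sparsity the total remains bounded.

If $v\in X_\varepsilon$ and $\varepsilon\ge\varepsilon_0$, the claim gives a connected set containing $v$, of diameter at most $160\varepsilon$ and weight at least $\varepsilon^d$. In all other cases $v$ alone has weight at least $\varepsilon^d$. Multiplying the weights by $320^d$ makes $G$ thick. ∎

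It remains to traverse $G$. The next proof uses the ball-growing method from network decomposition [Awe85, LS93].

**LEMMA 12.** *A connected thick graph has a spanning tree that is thick after all masses are multiplied by a constant.*

*Proof.* Choose a power of two $\Lambda$ such that $\Lambda\ge50\ell^2$, where $2^\ell=\Lambda^d$. We construct nested partitions $\mathcal P_k$, $k\ge1$, into connected sets of diameter at most $\Lambda^{1-k}$ and mass at least $\Lambda^{-kd}$. Any spanning tree in which all these sets are connected then works, with the constant $\Lambda^{2d}$.

For large $k$ take singletons. Given $\mathcal P_{k+1}$, call its members *blocks* and put $r=\Lambda^{-k}$. By thickness, each block $a$ lies in a connected union of blocks $P_a$ of diameter at most $3r$ and mass at least $r^d$.

Choose a maximal disjoint family of connected unions of blocks, each of diameter at most $\Lambda r/3$ and mass at least $r^d$. Call them *cores*. If $a$ is in no core, then $P_a$ meets a core. So $P_a$ contains a path $\pi_a$ of non-core blocks that starts at $a$ and ends next to a core block of $P_a$.

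Form an auxiliary graph on the non-core blocks, joining $a$ and $a'$ when $\pi_a$ meets $\pi_{a'}$. Every ball of radius $2\ell^2$ in this graph has fewer than $2^\ell$ members. Otherwise the union of their paths would be connected, with mass at least $r^d$ and diameter at most $3(4\ell^2+1)r\le\Lambda r/3$, and could be added as a core.

We divide the non-core blocks into groups, in rounds. At the start of a round, all ungrouped blocks are available. Grow a ball in the auxiliary graph on the available blocks until its next layer is no larger than the ball. This happens at a radius less than $\ell$. Make the ball a group, postpone the layer to the next round, and continue with the blocks still available. Different groups of one round have disjoint paths.

In each round, the postponed blocks can be matched injectively to grouped blocks at auxiliary distance at most $2\ell$. So if a ball contains $j$ ungrouped blocks after a round, the ball of radius $2\ell$ larger contained at least $2j$ before it. A block that survived $\ell$ rounds would have $2^\ell$ blocks within distance $2\ell^2$. Hence $\ell$ rounds suffice.

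Now enlarge the cores round by round. For each group, take the unassigned blocks on its paths. Each connected component of these blocks is adjacent to a block that was assigned before this round and lies in $P_a$ for some $a$ in the group. Add the component to the part containing that block.

The union of the sets $P_a$ of one group has diameter at most $6\ell r$. Every vertex therefore ends within $6\ell^2r$ of its core. The resulting parts are connected and have diameter at most $\Lambda r/3+12\ell^2r\le\Lambda r$. They form $\mathcal P_k$. ∎

We shall use a theorem of Asinowski *et al.* [A+13, Corollary 4.1]. A finite planar set with distinct coordinates can be colored with $k$ colors so that every rectangle $[a,b]\times(-\infty,c]$ containing at least $3k-2$ of its points contains every color.

Apply this with $k=6$ to a sequence of items with nonnegative weights, using position and rank in decreasing order of weight as coordinates. In any interval of the sequence, the $16j$ heaviest items then include at least $j$ of each color. Consequently:

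> (∗) In every interval, each color carries at least $1/16$ of the weight that remains after the $15$ heaviest items are removed.

**LEMMA 13.** *Let a tree with $N\ge2$ vertices carry a pseudometric $\sigma$ in which adjacent vertices are at distance at most $1$. Suppose that for every $r$ between $1$ and the diameter, every vertex lies in a subtree of diameter at most $r$ with at least $r^d$ vertices. Then there is a walk $w_0,w_1,\dots$ of at most $6N$ steps, visiting all vertices, with $\sigma(w_i,w_j)^d\le C|i-j|$.*

*Proof.* A depth-first traversal might travel far in little time. We shall slow it down by distributing side trips among several passes along each path.

Root the tree at a leaf. A *limb* consists of a vertex $x_0$, called its *foot*, one child of $x_0$, and all descendants of that child. Its *spine* is the path $x_0,\dots,x_m$ to a vertex other than $x_0$ that is farthest from $x_0$. Its *radius* is $\sigma(x_0,x_m)$. The rest of the limb consists of *sublimbs* with feet among $x_1,\dots,x_m$.

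For a sublimb $B$ with foot $x_i$, put $s(B)=\max_{j\le i}\sigma(x_0,x_j)$. Call $B$ *large* if its radius exceeds $s(B)$. We decompose the whole tree, which is a limb, recursively in this way.

Every limb has a *full walk*, which makes four passes along its spine: out, back, out, back. A large limb $B$ also has a *short walk*. This makes passes 5 and 6, out and back, along the longest initial segment of the spine that stays within $s(B)/2$ of the foot. The *detour* of $B$ is its short walk if $B$ is large, and its full walk otherwise.

Side trips are inserted recursively. List the sublimbs of a limb in order along the spine, weight each by the length of its detour, and color them as in (∗). Insert each detour at its foot during the pass given by its color. If that pass does not exist or does not reach the foot, use pass 2. Insert the full walks of large sublimbs during pass 2.

The full walk of the whole tree uses every edge between four and six times. The detour of a limb that is not large traverses all its edges. By induction, the detour of any $B$ stays within $s(B)$ of its foot.

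Put $J=15+16^{d+1}$ and $\kappa=(8J)^{-d}$. We claim that
$$\text{a pass takes at least }\kappa\,\sigma(x_i,x_j)^d\text{ steps to travel between }x_i\text{ and }x_j,\tag{8}$$
counting inserted walks. We use induction on the size of the limb. Let $i<j$ and $r=\sigma(x_i,x_j)$. If $r\le8J$, the claim follows from $r\ge\kappa r^d$.

Otherwise let $r'=r/(8J)>1$. For $1\le h\le J$, choose a spine vertex between $x_i$ and $x_j$ whose distance from $x_i$ is within $1$ of $r/2+(4h-2)r'$. Take a subtree containing it, of diameter at most $r'$ and with at least $r'^d=\kappa r^d$ vertices. The distances from $x_i$ show that these subtrees are disjoint and avoid $x_i$ and $x_j$. They therefore meet the spine in disjoint intervals $I_h$ strictly between $x_i$ and $x_j$. Every sublimb $B$ with foot in $I_h$ has $s(B)\ge r/4\ge 4$.

Let $W_h$ be $|I_h|$ plus the total length of the detours with feet in $I_h$. If none of the sublimbs there is large, then $W_h\ge\kappa r^d$. If one of them, $B$, is large, then its short walk travels a distance of at least $s(B)/2-1\ge r/16$ along its spine. By induction, $W_h\ge\kappa(r/16)^d$ in this case.

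Apply (∗) to the sublimbs with feet strictly between $x_i$ and $x_j$. The $15$ longest detours affect at most $15$ of the intervals. So the pass takes at least $\frac{J-15}{16}\kappa(r/16)^d=\kappa r^d$ steps, proving (8).

Write $\omega(\tau)=(\tau/\kappa)^{1/d}$. By (8), two positions of a walk on its own spine at times $\tau$ apart are within $4\omega(\tau)$ of each other.

Next we show that at time $\tau$ from the start or the end of any walk, the position is within $8\omega(\tau)$ of the foot. On the spine this is clear. In the detour of a sublimb $B$ with foot $x_i$, the vertices $x_0,\dots,x_i$ are visited both earlier and later. So $s(B)\le4\omega(\tau)$, and the distance is at most $2s(B)$. In the full walk of a large sublimb, pass 1 is complete and pass 4 is still to come. So the radius of the whole limb is at most $\omega(\tau)$.

Finally, take any two times $\tau$ apart and the innermost walk containing both. If either time lies in an inserted walk, move it toward the other time as far as the start or end of that inserted walk. The preceding estimates bound the distance by $(8+4+8)\,\omega(\tau)$. ∎

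*Proof of Theorem 1.* By Lemmas 11 and 12, there is a thick tree on $X\supseteq V$ whose masses $m(v)$ have bounded total and whose edges satisfy $\sum\rho(v,w)^d\le C$.

Use the Hamming distance $\sigma=n\rho$. Replace each edge of length $\ell$ by a copy of a shortest path in the cube, and attach $3^d\ell^{d-1}$ leaves to each of its $\ell+1$ vertices. Attach $\lceil(6n)^dm(v)\rceil$ further leaves to each $v\in X$. Every new leaf is placed at distance zero from its neighbor. The resulting tree has $N\le Cn^d$ vertices.

We check the hypothesis of Lemma 13. Let $1\le r\le n$, and consider a vertex on, or attached to, an edge of length $\ell$. If $\ell\ge r/3$, take a subpath of $\lfloor r/3\rfloor+1$ vertices there, with its leaves. If $\ell<r/3$, take the whole edge and the subtree that thickness provides at one of its ends for diameter $r/(6n)$, with all their new vertices. Subdivision at most doubles the diameter of that subtree. In both cases we obtain diameter at most $r$ and at least $r^d$ vertices.

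Take the walk given by Lemma 13, and let $\varphi(v)$ be the time of its first visit to $v$, divided by $6N$. Then
$$n^d\rho(v,w)^d\le6CN\,|\varphi(v)-\varphi(w)|.$$
Since $N\le Cn^d$, the theorem follows. ∎

*Proof of Corollary 1.* Ordering $V$ by $\varphi$ gives (a). Each $\varepsilon_v$ is at most the distance from $v$ to a neighbor in this order, which gives (b).

For (c), let $Q$ be the law of the $w$ for which $\varphi(w)$ is nearest to a uniform point of $[0,1]$. Put $\beta=\varepsilon^d/(2C_d)$. With probability at least $\beta$, the uniform point is within $\beta$ of $\varphi(v)$. In that case $|\varphi(v)-\varphi(w)|\le2\beta$, and so $\rho(v,w)\le\varepsilon$. ∎

*Proof of Theorem 2.* Divide $[n]$ into $d$ segments of length $2^k$. For $0\le j<k$, a vector of *level* $j$ is the indicator of a dyadic interval of length $2^{k-j}$ on the first segment. On each other segment it is the indicator of an initial interval whose length is a positive multiple of $2^{k-j}$. Let $V$ consist of the vectors of all levels.

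Dyadic intervals have at most $2m+1$ traces on $m$ indices, and initial intervals have at most $m+1$. This gives the bound on projections. Each of these two families can be covered by $O(1/\varepsilon)$ balls of radius $\varepsilon$, which gives the packing bound.

Level $j$ has $2^{jd}$ members. Each of them differs from every other member of $V$ on at least $2^{k-j-1}$ indices, so it has $\varepsilon_v\ge2^{-j}/(2d)$. Each level thus contributes at least $(2d)^{-d}$ to the sum. ∎

## 3. REMARKS

### 3.1. *Curves in $L_1(P)$*

Since $C_d$ does not depend on $n$, Theorem 1 passes to arbitrary probability spaces. The *pseudodimension* of a class $\mathcal F$ of real-valued functions is the VC dimension of the sets $\{(x,r):f(x)\ge r\}$, $f\in\mathcal F$. For $\{0,1\}$-valued functions it equals the VC dimension.

**COROLLARY 2.** *Let $P$ be a probability measure, and let $\mathcal F$ be a class of measurable $[0,1]$-valued functions of pseudodimension at most $d$. Then $\mathcal F$ is contained in the image of a curve $\psi:[0,1]\to L_1(P)$ with*
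$$\|\psi(s)-\psi(t)\|_1\le3\,(C_d|s-t|)^{1/d}.$$

*Proof.* Following Long's reduction in [Hau95, Section 3.3], replace each function by the region under its graph, and $P$ by its product with Lebesgue measure on $[0,1]$. This preserves distances, so we may assume that the functions are $\{0,1\}$-valued.

For a finite subclass, apply Theorem 1 to its projection on $n$ independent random points. The empirical distances converge almost surely. A convergent subsequence of the maps $\varphi$ then gives
$$\|f-g\|_1^d\le C_d|\varphi(f)-\varphi(g)|$$
on that subclass. By compactness of $[0,1]^{\mathcal F}$, a single map satisfies this inequality on all of $\mathcal F$.

Put $\psi(\varphi(f))=f$. Extend $\psi$ by continuity to the closure of $\varphi(\mathcal F)$, linearly across the gaps of that set, and as a constant beyond its extreme points. This increases the Hölder constant by a factor of at most $3$. ∎

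### 3.2. *Comparison with Fractional Brownian Motion*

Let $G$ be the $P$-Brownian bridge indexed by $\mathcal F$, that is, the Gaussian limit of the empirical process. Its increments satisfy
$$\mathbf E(G_f-G_g)^2\le\|f-g\|_1\le C_d^{1/d}|\varphi(f)-\varphi(g)|^{1/d}.$$
Let $B$ be fractional Brownian motion on $[0,1]$ with Hurst index $1/(2d)$. The Sudakov–Fernique inequality gives
$$\mathbf E\max_{f\in\mathcal F'}G_f\le C_d^{1/(2d)}\,\mathbf E\max_{f\in\mathcal F'}B_{\varphi(f)}$$
for every finite $\mathcal F'\subseteq\mathcal F$. One map $\varphi$ thus compares the process on all finite subclasses with a single process on the line.
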